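# A Short Proof that Wasserstein-Fisher-Rao Gradient Descent Can Only Converge to an NPMLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Wang and Rigollet showed that if Wasserstein-Fisher-Rao gradient descent for a Gaussian mixture starts from a fully supported measure and converges weakly, then its limit is a nonparametric maximum likelihood estimator (NPMLE). We give a short proof that works at the limit. One pointwise inequality, which says that a gradient step increases a function, shows both that the two half-steps have the same limit and that a suboptimal limit would trap an unbounded amount of mass. No entropy or Wasserstein estimate is needed. The proof covers the same general kernels and doubles the admissible step size. For the Gaussian kernel, a separate lemma on fixed points makes the step size depend on the samples alone. The original statement asserts this, but the original proof gives a threshold that also depends on the initialization.

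## 1 Introduction

Maximum likelihood over all mixing distributions is a convex problem, but algorithms that move the mixture components can have suboptimal fixed points. Ruling these out as limits is the central step in their analysis. This note simplifies that step for one such algorithm.

Fix samples $X_1,\dots,X_N\in\mathbb R^d$ and a positive density $\phi$, the main example being the Gaussian kernel $\phi(x)=(2\pi)^{-d/2}e^{-|x|^2/2}$. An NPMLE (Kiefer and Wolfowitz, 1956) is any probability measure minimizing
$$
\ell_N(\rho)=-\frac1N\sum_{i=1}^N\log(\rho*\phi)(X_i).
$$

Yan, Wang and Rigollet (2023), henceforth YWR, minimize $\ell_N$ by alternately reweighting and transporting the current measure. Their main result is Theorem 2, derived from the more general Theorem 7 (we use the arXiv numbering). It states that, for small steps and a fully supported initialization, the iterates can only converge to an NPMLE.

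Later work addresses complementary questions. Wang et al. (2026) prove that the iterates do converge for the Gaussian kernel, and invoke the YWR theorem to identify the limit. Gupta and Mukherjee (2026) obtain rates for the flow without transport. We know of no proof of the YWR theorem other than the original one.

That proof follows a strategy of Chizat and Bach (2018), recently systematized by Petit, Poon and Peyré (2026). If the limit is suboptimal, a regular level set of the first variation encloses a region whose mass grows without bound. We keep this strategy, including YWR's use of Sard's theorem. Our contribution is to remove most of the estimates with which YWR carry it out, which occupy six lemmas and three claims. We also show that the step size can be chosen independently of the initialization. No result of YWR is assumed.

## 2 Nonparametric Maximum Likelihood Estimator (NPMLE)

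We work throughout under YWR's regularity assumption, which the Gaussian kernel satisfies.

**Assumption 1** (Regularity). The density $\phi$ is positive, belongs to $C^{\max\{d,2\}}(\mathbb R^d)$ and vanishes at infinity. The constants $G=\sup|\nabla\phi|$ and $H=\sup\|\nabla^2\phi\|$ are finite.

For a probability measure $\mu$, put
$$
\phi_i(x)=\phi(X_i-x),\qquad L_i(\mu)=\int\phi_i\,d\mu,\qquad D_\mu=\frac1N\sum_{i=1}^N\frac{\phi_i}{L_i(\mu)}.
$$
Then $-D_\mu$ is the first variation $\delta\ell_N(\mu)$, and $\int D_\mu\,d\mu=1$. Since $\log t\le t-1$, every probability measure $\nu$ satisfies
$$
\ell_N(\mu)-\ell_N(\nu)=\frac1N\sum_{i=1}^N\log\frac{L_i(\nu)}{L_i(\mu)}\le\int D_\mu\,d\nu-1. \tag{2.1}
$$
This gives the classical criterion (Lindsay, 1983): if $D_\mu\le1$ everywhere, then $\mu$ is an NPMLE.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $T_\#\mu$ for the image of $\mu$ under $T$, and $\mu_n\to\mu$ for weak convergence. A measure has full support if it charges every nonempty open set.

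## 3 Wasserstein-Fisher-Rao gradient descent

### 3.1 Convergence to NPMLE

Given step sizes $\gamma\in(0,1]$ and $\eta\ge0$, the Fisher-Rao and Wasserstein updates are
$$
\mathsf F\mu=g_\mu\,\mu,\quad g_\mu=1-\gamma+\gamma D_\mu,
\qquad\qquad
\mathsf W\mu=(T_\mu)_\#\mu,\quad T_\mu=\mathrm{id}+\eta\nabla D_\mu .
$$
Wasserstein-Fisher-Rao gradient descent is the iteration
$$
\tilde\rho_n=\mathsf F\rho_n,\qquad \rho_{n+1}=\mathsf W\tilde\rho_n. \tag{3.1}
$$

Our first statement is Theorem 2 of YWR.

**Theorem 1** (Convergence to NPMLE). *Let $\phi$ be the Gaussian kernel. There is $\eta_0>0$, depending only on $\max_i|X_i|$, with the following property. If $0<\gamma=\eta\le\eta_0$, if $\rho_0$ has full support, and if the iterates (3.1) converge weakly to a probability measure $\rho$, then $\rho$ is an NPMLE.*

The version proved in YWR's appendix allows general kernels and unequal step sizes, with a threshold that depends on $\rho_0$. To state it, let $b=e^{-\ell_N(\rho_0)}$ and let $r_0\ge0$ be the least radius such that $\phi(x)\le b/2$ for $|x|>r_0$. Set
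$$
c_0=\frac{b}{2\sup\phi}\,\min\Big\{\phi(x):|x|\le r_0+\max_{i,j}|X_i-X_j|\Big\},
\qquad
\Lambda=\frac H{c_0}+\frac{G^2}{c_0^2}.
$$

**Theorem 2** (General kernels). *Let $\rho_0$ have full support, $\gamma\in(0,1]$ and $0\le\eta\le2/\Lambda$. Run either (3.1) or the reversed iteration $\rho_{n+1}=\mathsf F\mathsf W\rho_n$. Then every $\rho_n$ has full support and $\ell_N(\rho_n)$ is nonincreasing. If $\rho_n\to\rho$, then $\rho$ is an NPMLE.*

Theorem 7 of YWR is the reversed iteration with $\eta<1/\Lambda$. Their Theorem 4, on Fisher-Rao descent, is the case $\eta=0$.

### 3.2 A criterion at the limit

Both theorems follow from the next proposition, which restricts the step size only at the limit.

**Proposition 1.** *Let $\rho_0$ have full support, let the iterates (3.1) converge weakly to $\rho$, and put $\tilde\rho=\mathsf F\rho$. If*
$$
\eta\,\nabla^2D_{\tilde\rho}(x)\succ-2I\qquad\text{for all }x\in\mathbb R^d, \tag{3.2}
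$$
*then $\tilde\rho=\rho$, and this measure is an NPMLE.*

Condition (3.2) ensures that $T_{\tilde\rho}$ strictly increases $D_{\tilde\rho}$ at every point it moves. Integrating this fact identifies $\tilde\rho$ with $\rho$. Restricting it to a compact superlevel set gives the trapping region. The table shows what this and two other observations replace.

| Purpose | YWR | Here |
|---|---|---|
| Both half-steps have the same first variation in the limit | $W_2$ dissipation bound (Lemmas 3 and 5, Claim 3) | Integrate the ascent inequality |
| Transport preserves the region | Case analysis of inexact gradient steps (Lemma 7) | The same inequality and compactness |
| Reweighting decreases the loss | Relative entropy estimates (Lemma 4) | Cauchy-Schwarz and Jensen |
| Full support persists | Inverting a small perturbation of the identity (Lemma 6) | $T_\mu$ is onto for every $\eta$ |

Appendices A and B contain the entire proof of Proposition 1 and Theorem 2, and so replace YWR's argument. Appendix C supplies the uniformity in $\rho_0$ asserted in Theorem 1, which has no counterpart in their proof.

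## 4 Discussion

As in YWR, convergence of the iterates is a hypothesis. Wang et al. (2026, Theorem 2.1) verify it for the Gaussian kernel and the reversed iteration with $\gamma=\eta\le1/\Lambda$. Theorem 2 provides the optimality result that they cite.

The threshold in Theorem 1 can be taken to be $e^{-CR^2}$, where $R=\max\{1,|X_1|,\dots,|X_N|\}$ and $C$ is an absolute constant. Our $C$ is very large, so this uniformity is a qualitative statement. We do not address whether some step size independent of $\rho_0$ also forces convergence.

## A Preliminaries

We use the following form of Sard's theorem (Morse, 1939; Sard, 1942): *if $f:\mathbb R^d\to\mathbb R$ is of class $C^d$, then $f(\{\nabla f=0\})$ has Lebesgue measure zero.*

**Lemma 1.** *For all $\gamma\in(0,1]$ and $\eta\ge0$, the following hold.*

*(a) If $\mu_n\to\mu$, then $g_{\mu_n}\to g_\mu$ and $T_{\mu_n}\to T_\mu$ uniformly on $\mathbb R^d$. Moreover, $\mathsf F\mu_n\to\mathsf F\mu$ and $\mathsf W\mu_n\to\mathsf W\mu$.*

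*(b) Both $\mathsf F$ and $\mathsf W$ preserve full support.*

*(c) For every $\mu$ we have $\int D_{\mathsf F\mu}\,d\mu\le1$. In particular, $\ell_N(\mathsf F\mu)\le\ell_N(\mu)$.*

*Proof.* (a) The uniform convergence holds because $L_i(\mu_n)\to L_i(\mu)>0$ and $\phi,\nabla\phi$ are bounded. The weak convergence follows by testing against bounded Lipschitz functions.

(b) The function $g_\mu$ is positive. The map $T_\mu$ is continuous and onto: for each $y$, the coercive function $x\mapsto\frac12|x-y|^2+\eta D_\mu(x)$ has a minimizer, and there $T_\mu(x)=y$. So nonempty open sets have nonempty open preimages.

(c) We use a variant of the monotonicity argument for EM (Dempster, Laird and Rubin, 1977). By Cauchy-Schwarz, $L_i(\mu)^2\le L_i(\mathsf F\mu)\int\phi_i/g_\mu\,d\mu$. Dividing by $L_i(\mu)L_i(\mathsf F\mu)$ and averaging over $i$ gives
$$
\int D_{\mathsf F\mu}\,d\mu\le\int\frac{D_\mu}{1-\gamma+\gamma D_\mu}\,d\mu\le1.
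$$
The last step is Jensen's inequality, since $t\mapsto t/(1-\gamma+\gamma t)$ is concave on $(0,\infty)$ and $\int D_\mu\,d\mu=1$. The bound on the loss follows from (2.1). ∎

## B Convergence theory (Proof of Proposition 1 and Theorem 2)

### B.1 Proof of Proposition 1

Write $D=D_{\tilde\rho}$, $T=T_{\tilde\rho}$ and $T_n=T_{\tilde\rho_n}$. By Lemma 1(a), we have $\tilde\rho_n\to\tilde\rho$ and $\rho=T_\#\tilde\rho$, and $T_n\to T$ uniformly. Taylor's formula and (3.2) give
$$
D(Tx)>D(x)\qquad\text{whenever }Tx\ne x. \tag{B.1}
$$

**Step 1: the two limits agree.** By Lemma 1(c),
$$
\int(D\circ T-D)\,d\tilde\rho=\int D\,d\rho-1\le0.
$$
By (B.1), $T$ is therefore the identity $\tilde\rho$-almost everywhere, and $\rho=\tilde\rho$.

**Step 2: the limit is optimal.** By (2.1), it suffices to show that $D\le1$. Suppose not. Sard's theorem provides $a\in(1,\sup D)$ such that $\nabla D\ne0$ on $\{D=a\}$. The set $S=\{D\ge a\}$ is compact and has nonempty interior, so $\rho_n(S)>0$ for all $n$ by Lemma 1(b).

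We claim that $T_n(S)\subseteq S$ for large $n$. This is trivial if $\eta=0$. If $\eta>0$, then $T$ moves every point of $\{D=a\}$, so (B.1) gives $D\circ T>a$ on all of $S$. By compactness and uniform convergence, $D\circ T_n>a$ on $S$ for large $n$, which proves the claim.

By Step 1 and Lemma 1(a), $g_{\rho_n}\to1+\gamma(D-1)$ uniformly. Hence, for all large $n$,
$$
\rho_{n+1}(S)\ge\tilde\rho_n(S)\ge\Big(1+\frac{\gamma(a-1)}2\Big)\rho_n(S).
$$
Thus $\rho_n(S)\to\infty$, which is impossible for probability measures. ∎

### B.2 Proof of Theorem 2

The first assertion of the next lemma and its argument are taken from Lemma 2 of YWR.

**Lemma 2.** *If $\ell_N(\mu)\le\ell_N(\rho_0)$, then $L_i(\mu)\ge c_0$ for all $i$. If also $\eta\le2/\Lambda$, then $\ell_N(\mathsf W\mu)\le\ell_N(\mu)$.*

*Proof.* Some index $j$ has $L_j(\mu)\ge b$. The closed ball of radius $r_0$ about $X_j$ then has $\mu$-mass at least $b/(2\sup\phi)$. Integrating $\phi_i$ over this ball gives $L_i(\mu)\ge c_0$.

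Put $v=\nabla D_\mu$ and $V=\int|v|^2d\mu$. We may assume $V>0$, since otherwise $\mathsf W\mu=\mu$. Let $h(t)$ be the loss of $(\mathrm{id}+tv)_\#\mu$, so that
$$
h(t)=-\frac1N\sum_{i=1}^N\log l_i(t),\qquad l_i(t)=\int\phi_i\big(x+tv(x)\big)\,\mu(dx).
$$
Then $h'(0)=-V$, $|l_i'|^2\le G^2V$ and $|l_i''|\le HV$. By the first assertion, $h''(t)\le\Lambda V$ whenever $h(t)\le h(0)$. If $h(\eta)>h(0)$, then $h$ first returns to the value $h(0)$ at some $t\in(0,\eta)$. Taylor's formula on $[0,t]$ gives $0\le-Vt+\Lambda Vt^2/2$, contradicting $t<2/\Lambda$. ∎

Lemmas 1 and 2 show by induction that every half-step preserves full support and does not increase the loss. Suppose that the iterates (3.1) converge to $\rho$. Then $L_i(\tilde\rho)=\lim_n L_i(\tilde\rho_n)\ge c_0$. Since $G>0$,
$$
\eta\,\|\nabla^2D_{\tilde\rho}\|\le\frac{2H}{\Lambda c_0}<2,
$$
and Proposition 1 applies.

If the reversed iterates converge to $\rho$, then the measures $\mathsf W\rho_n$ obey (3.1) and converge to $\mathsf W\rho$. Moreover, $\mathsf F\mathsf W\rho=\rho$ and $L_i(\rho)\ge c_0$. Proposition 1 applies to this sequence in the same way, with $\rho$ in the role of $\tilde\rho$. ∎

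## C Fixed points for the Gaussian kernel (Proof of Theorem 1)

Let $\phi$ be the Gaussian kernel, and set
$$
R=\max\{1,|X_1|,\dots,|X_N|\},\quad K=e^{50000},\quad r=100R\log(4K),\quad \eta_0=\frac{e^{-(r+R)^2/2}}{2K}.
$$

**Lemma 3.** *If $0<\gamma=\eta\le\eta_0$ and $\rho=\mathsf W\mathsf F\rho$, then $\eta D_{\mathsf F\rho}\le1$ everywhere.*

Theorem 1 follows at once. Its limit $\rho$ is a fixed point by Lemma 1(a). Since $\nabla^2\phi_i\succeq-\phi_iI$, Lemma 3 gives $\eta\nabla^2D_{\mathsf F\rho}\succeq-I$, and Proposition 1 applies.

### C.1 Proof of Lemma 3

In this proof, write $\tilde\rho=\mathsf F\rho$, $D=D_\rho$, $g=g_\rho$, $T=T_{\tilde\rho}$ and $s=\eta D_{\tilde\rho}$. Since $\tilde\rho\ge\rho/2$, we have $s\le2\eta D$.

For any positive combination $f$ of the $\phi_i$, the vector $x+\nabla\log f(x)$ is a convex combination of the samples. In particular,
$$
Tx=x-s(x)\big(x-m(x)\big)\ \text{ with }|m(x)|\le R,
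\qquad |\nabla\log(s/D)|\le2R. \tag{C.1}
$$

Suppose that $s(x_*)>1$ for some $x_*$. For $|x|\le r$ we have $\phi_i(x)\ge e^{-(r+R)^2/2}\phi_i(x_*)$, and therefore
$$
D(x)\ge\frac{s(x)}{2\eta}\ge K\qquad\text{if }|x|\le r. \tag{C.2}
$$
Outside this ball we use the identity
$$
\log\frac{\phi_i(Tx)}{\phi_i(x)}=s\,\langle x-X_i,\,x-m\rangle-\frac{s^2}2|x-m|^2,
$$
where $s$ and $m$ are evaluated at $x$. For $|x|\ge100R$, both $\langle x-X_i,x-m\rangle$ and $|x-m|^2$ are within $|x|^2/40$ of $|x|^2$. The resulting bounds hold for every $i$, so they pass to $D$:
$$
\tfrac15s(x)|x|^2\le\log\frac{D(Tx)}{D(x)}\le2s(x)|x|^2
\qquad\text{if }|x|\ge r\text{ and }s(x)\le\tfrac32. \tag{C.3}
$$

Let $A=\{D\ge1/4\}$. We reach a contradiction by showing that $1/9\le\rho(A)\le1/10$.

**Step 1: a lower bound on $\rho(A)$.** If $x\in A$ and $s(x)\le3/2$, then $Tx\in A$. For $|x|\ge r$ this follows from (C.3). For $|x|\le r$ it follows from (C.2), because $|Tx|\le|1-s|r+sR\le r$.

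On $A^c$ we have $g\le1-3\eta/4$. Since $\int s\,d\tilde\rho=\eta$, Markov's inequality gives
$$
\rho(A^c)=\tilde\rho(T^{-1}A^c)\le\tilde\rho(A^c)+\tilde\rho\big(s>\tfrac32\big)\le\big(1-\tfrac34\eta\big)\rho(A^c)+\tfrac23\eta.
$$
Hence $\rho(A)\ge1/9$.

**Step 2: orbits starting in $A$ gain weight.** Put $w_n=\prod_{k<n}g\circ T^k$ and $q=1+9\eta$. We claim that each $x_0\in A$ satisfies $w_n(x_0)>q^n$ for some $n$.

Suppose not, and write $x_k=T^kx_0$ and $D_k=D(x_k)$. Since $\eta K\le1/2$ and $g\ge(1-\eta)(1+\eta\min\{D,K\})$, we have $\log g\ge\frac\eta2\min\{D,K\}-2\eta$. Together with $\log q\le9\eta$, this gives
$$
\sum_{k<n}\min\{D_k,K\}\le22n\qquad\text{for all }n. \tag{C.4}
$$

Let $\tau\le\infty$ be the first index with $D_\tau\ge K$. For $k<\tau$ we have $|x_k|>r$ and $s(x_k)\le2\eta K\le1$, so (C.3) applies. It shows that $D_{k+1}\ge D_k\ge1/4$, and that
$$
|x_k-x_0|\le\sum_{j<k}2s(x_j)|x_j|\le\frac{10}r\log\frac{D_k}{D_0}\le\frac1{10R}.
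$$
Define $\lambda(x)=s(x)|x|^2/D(x)$. By (C.1), $|\nabla\log\lambda|\le3R$ for $|x|\ge2$. So $\lambda(x_k)$ is within a factor $2$ of $\lambda_0=\lambda(x_0)$, and (C.3) yields
$$
\frac{\lambda_0}{40}\le\log\frac{D_{k+1}}{D_k}\le4\lambda_0D_k\qquad(k<\tau). \tag{C.5}
$$
In particular, $\tau$ is finite.

Let $j=\lceil\tau/2\rceil$. At least half of $D_0,\dots,D_\tau$ are at least $D_j$, so (C.4) with $n=\tau+1$ forces $D_j\le44$. The lower bound in (C.5) now gives $\lambda_0\tau/80\le\log(D_j/D_0)\le\log176<6$. The upper bound and (C.4) then give
$$
\log\frac K{44}\le\log\frac{D_\tau}{D_j}\le4\lambda_0\sum_{k<\tau}D_k\le88\lambda_0\tau<42240.
$$
This contradicts the choice of $K$ and proves the claim.

**Step 3: an upper bound on $\rho(A)$.** We adapt Garsia's (1965) proof of the maximal ergodic theorem. For $M\ge1$, let
$$
h=\max_{0\le n\le M}q^{-n}w_n,\qquad E_M=\{h>1\}.
$$
The function $h$ is bounded and at least $w_0=1$. On $E_M$ the maximum is attained at some $n\ge1$, and $w_n=g\cdot(w_{n-1}\circ T)$, so $g\cdot(h\circ T)\ge qh\ge h+9\eta$. Off $E_M$ we have $g\cdot(h\circ T)\ge1-\eta=h-\eta$. Since $\rho=T_\#(g\rho)$,
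$$
0=\int\big[g\cdot(h\circ T)-h\big]\,d\rho\ge9\eta\,\rho(E_M)-\eta\,\big(1-\rho(E_M)\big).
$$
Thus $\rho(E_M)\le1/10$. The sets $E_M$ increase with $M$, and by Step 2 their union contains $A$. Hence $\rho(A)\le1/10$, contradicting Step 1. ∎
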